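# Gradient Complexity in Switching-Time Optimization of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egerstedt, Wardi and Axelsson expressed the switching-time gradient of a switched system in terms of one state trajectory and one costate trajectory. We determine how far the cost of computing this gradient can be reduced, for $m\ge2$ linear modes of norm at most one, a fixed horizon, and the energy cost. We count matrix-vector products in exact arithmetic, in the worst case over all state dimensions and schedules. The optimal count for accuracy $\epsilon$ is $\exp\big((1+o(1))\sqrt{c\,\ln m\,\ln(1/\epsilon)}\big)$. Here $c=1$ for the gradient, $c=2$ for the states and costates in the gradient formula, and $c=3$ for the gradient when transposed products are unavailable. Thus the gradient is strictly cheaper than the ingredients of its formula, but no method without transposes can match the formula. The lower bounds hold for randomized algorithms, and deterministic algorithms attain them.

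**Keywords.** Switched systems, switching-time optimization, costate, matrix-vector complexity, lower bounds, iterated integrals.

## I. Introduction

A switched linear system with $m$ modes evolves according to

$$\dot x(t)=A_{\alpha(i)}x(t),\qquad t\in[\tau_{i-1},\tau_i],\qquad i=1,\dots,N+1, \tag{1}$$

where $x(0)=x_0\in\mathbb R^n$, $\alpha(i)\in\{1,\dots,m\}$, and $0=\tau_0<\tau_1<\dots<\tau_{N+1}=T$. Descent methods for the switching times need the gradient of a cost functional at every iteration. Egerstedt, Wardi and Axelsson [1], simplifying a formula of Xu and Antsaklis [2], obtained all $N$ components from a single costate. They also showed that this costate gives the sensitivity to inserting a mode at any time.

Later work reduced the integration effort. Caldwell and Murphey [3] move the integrations offline, and Stellato, Ober-Blöbaum and Goulart [4] share matrix exponentials between the cost and its derivatives. Both approaches use $n\times n$ matrices. For large systems one would instead apply the mode matrices to vectors, and arc-by-arc integration then takes at least $N$ products.

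The dependence on $N$ can be removed by Taylor schemes based on iterated integrals of the switching signal. See [5] for such schemes, [6] for dimension-free error estimates, and [7] for recent work on the underlying representations of a path. A scheme of degree $r$ with $M$ steps uses $O(Mm^r)$ products and has error $O(M^{-r})$. Optimizing $r$ and $M$ gives

$$\exp\Big((1+o(1))\sqrt{c\,\ln m\,\ln(1/\epsilon)}\Big) \tag{2}$$

products with $c=4$. We know of no smaller bound that is uniform in $n$ and $N$. Lower bounds for matrix-vector queries [8] and for learning operators without their adjoints [9] are known for other tasks, but we know of none for the switching-time gradient.

Taking [1] as our point of departure, we find the exact constant in (2) for three tasks. Computing the states and costates in its formula requires $c=2$. The gradient itself requires only $c=1$. Without the transposed matrices that drive the costate, the gradient requires $c=3$. In particular, no method achieves a count polynomial in $\ln(1/\epsilon)$ uniformly in $n$ and $N$.

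Section II defines the model and states the result. Sections III and IV give the algorithms. Section V constructs the schedules used for the lower bounds in Section VI, and Section VII concludes.

## II. Problem Formulation and Main Result

As in the numerical example of [1], the cost is $J=\frac12\int_0^T\|x(t)\|^2dt$. Vector norms are Euclidean, and matrix norms are the induced ones unless indicated otherwise.

**Assumption 2.1.** The number of modes $m\ge2$ and the horizon $T>0$ are fixed. Moreover, $\|x_0\|\le1$ and $\|A_\alpha\|\le1$ for all $\alpha$.

The letter $C$ denotes constants that depend only on $m$ and $T$ and may change from line to line. A *schedule* is a modal sequence together with its switching times. Let $u_\alpha(t)$ be the indicator that mode $\alpha$ is active, and put $A(t)=\sum_\alpha u_\alpha(t)A_\alpha$. The costate solves $\dot p=-A(t)^Tp-x$ with $p(T)=0$. By [1, Proposition 2.2],

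$$\frac{\partial J}{\partial\tau_i}=\psi_{\alpha(i)}(\tau_i)-\psi_{\alpha(i+1)}(\tau_i),\qquad \psi_\beta(t):=p(t)^TA_\beta x(t). \tag{3}$$

By [1, Proposition 4.1], the derivative for inserting mode $\beta$ at a time $t$ when $\alpha$ is active is $\psi_\beta(t)-\psi_\alpha(t)$.

An algorithm receives $n$, $x_0$, the schedule and $\epsilon$. It accesses the matrices only through adaptively chosen *products* $v\mapsto A_\alpha v$ or $v\mapsto A_\alpha^Tv$. All other computation is exact and free. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

Let $k_c(\epsilon)$ be the least number of products that suffices for Task $c$ below, for all $n$, all schedules, and all systems satisfying Assumption 2.1.

1. Compute every $\partial J/\partial\tau_i$ to within $\epsilon$.
2. Compute every $x(\tau_i)$ and $p(\tau_i)$ to within $\epsilon$.
3. Compute every $\partial J/\partial\tau_i$ to within $\epsilon$, using no transposed products.

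**Theorem 2.1.** Under Assumption 2.1, as $\epsilon\to0$,

$$\ln k_c(\epsilon)=(1+o(1))\sqrt{c\,\ln m\,\ln(1/\epsilon)},\qquad c=1,2,3.$$

Deterministic algorithms attain these bounds. They also supply the insertion derivatives on any prescribed finite set of times.

The hard examples give a separation in terms of $N$ as well.

**Corollary 2.1.** Under Assumption 2.1, consider schedules with at most $N$ switching times, and let $\epsilon=N^{-2\log_mN}$. Formula (3) can be evaluated to within $\epsilon$ with $O(N\ln^2N)$ products. In the worst case, Task 1 needs at least $N^{1-o(1)}$ products and Task 3 needs at least $N^{3/2-o(1)}$.

The proofs use Chen's series [10]. Consider formal series in noncommuting letters $e_1,\dots,e_m$, with the words taken to be orthonormal. Let $W_\ell$ be the span of the words of length $\ell$. For a series $P$, write $P_\ell$ for its component in $W_\ell$ and $P[w]$ for the coefficient of the word $w$. The *signature* of a schedule is defined by

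$$\partial_tS(s,t)=S(s,t)\sum_\alpha u_\alpha(t)e_\alpha,\qquad S(s,s)=1,\qquad S(t):=S(0,t).$$

An arc of mode $\alpha$ and duration $d$ multiplies the signature on the right by $\exp(de_\alpha)$. We have $S(t)=S(s)S(s,t)$, and the coefficients of $S_\ell(s,t)$ are nonnegative with sum $(t-s)^\ell/\ell!$.

## III. Two Algorithms Using the Costate

We first need an integrator that refreshes higher-order terms on coarser grids. The same general principle underlies multilevel Picard iterations [11]. Complex controls are allowed because they will be needed for Task 1.

**Lemma 3.1.** Let $L\le T+1$ and let $u:[0,L]\to\mathbb C^m$ be piecewise constant. Let $\dot z=M(t)z$, where $M(t)=\sum_\alpha u_\alpha(t)M_\alpha$ has norm at most $2$. For each *order* $r\ge0$ there is an approximation

$$y(t)=\sum_{\nu=1}^Rc_\nu(t)v_\nu,\qquad R\le C(r+1)m^r,$$

such that $y(0)=z(0)$ and

$$\|z-y\|_\infty+\|\dot z-\dot y\|_\infty\le C(2L)^rm^{-r^2/2}\|z(0)\|. \tag{4}$$

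The scalar functions $c_\nu$ depend only on $u$, $L$ and $r$, and are polynomial in $u$. The vectors $v_\nu$ are obtained from $z(0)$ by at most $R$ products with the $M_\alpha$, and by linear combinations whose coefficients are values of the $c_\nu$.

*Proof.* Let grid $j$ consist of the multiples of $Lm^{-j}$ in $[0,L]$, and let $\lfloor t\rfloor_j$ be its last point not exceeding $t$. Put $y_0=0$ and

$$y_j(t)=y(\lfloor t\rfloor_j)+\int_{\lfloor t\rfloor_j}^tMy_{j-1}\,ds\quad(1\le j\le r),\qquad y(t)=z(0)+\int_0^tMy_r\,ds.$$

These equations are explicit when solved successively on the intervals of grid $r$.

Expanding the recursion writes $y$ as a combination of $z(0)$ and the vectors $M_{\alpha_1}\cdots M_{\alpha_{r+1-j}}y(\theta)$, with $\theta$ in grid $j$. The coefficients are iterated integrals of $u$. Grid $j$ has $m^j+1$ points, and each requires at most $2m^{r+1-j}$ products. This proves the assertions on the form and cost of $y$.

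Let $d_j(t)$ and $d(t)$ be the suprema on $[0,t]$ of $\|z-y_j\|$ and $\|z-y\|$. Then $d_0\le C\|z(0)\|$ and $d_j\le d+2Lm^{-j}d_{j-1}$. Since $\sum_{i\ge0}(2L)^im^{-i(i+1)/2}\le C$, iteration gives

$$d_r(t)\le Cd(t)+C(2L)^rm^{-r(r+1)/2}\|z(0)\|.$$

Also $\dot z-\dot y=M(z-y_r)$, so $d(t)\le2\int_0^td_r$. Gronwall's inequality yields (4). ■

Define

$$B_\alpha=\begin{pmatrix}A_\alpha&0\\-I&-A_\alpha^T\end{pmatrix},$$

and let $u$ be a control as in the lemma with $\|\sum_\alpha u_\alpha B_\alpha\|\le2$. Every schedule has this property. With $\omega=\sum_\alpha u_\alpha$, the associated system is

$$\dot x=Ax,\qquad \dot p=-A^Tp-\omega x,\qquad x(0)=x_0,\quad p(L)=0.$$

Apply the lemma to $x$, obtaining $y$. Then apply it backward in time to the pair $(x,p)$, starting from $(y(L),0)$, and call the second component $\pi$. For $r\ge1$ this takes $O(rm^r)$ products and gives $\pi(L)=0$ and

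$$\|x-y\|_\infty+\|\dot x-\dot y\|_\infty+\|p-\pi\|_\infty\le C^rm^{-r^2/2}. \tag{5}$$

Taking $r=\sqrt{2\log_m(1/\epsilon)}+O(1)$ proves the upper bound for Task 2.

For the gradient we can square this error at the same cost. We combine adjoint error correction [12] with reverse-mode differentiation [13], [14], and use Cauchy's estimate to pass from the error in the cost to the error in its derivatives.

**Proposition 3.1.** For every $r\ge1$ and every finite set $E\subset[0,T]$, all values $\psi_\beta(t)-\psi_1(t)$, $t\in E$, can be computed to within $C^rm^{-r^2}$ with $O(rm^r)$ products.

*Proof.* It suffices to treat one $\beta$. Put $\varphi=\psi_\beta-\psi_1$.

*Step 1: reduction to few times.* Lemma 3.1, with order $2r$, approximates $(x,p)$ by a combination of known scalar functions $c_\nu$. Hence $\varphi|_E$ is uniformly within $C^rm^{-2r^2}$ of the known space $V\subset\mathbb R^E$ spanned by the functions $c_\nu c_{\nu'}$. Its dimension $d$ is at most $C^r$.

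Choose $\theta_1,\dots,\theta_d\in E$ to maximize the absolute determinant of the evaluations of a basis of $V$. By Cramer's rule, every $f\in V$ satisfies $f(t)=\sum_\nu l_\nu(t)f(\theta_\nu)$ with fixed functions $|l_\nu|\le1$ on $E$. It therefore suffices to compute the values $\varphi(\theta_\nu)$ to within $C^rm^{-r^2}$. This step uses no products.

*Step 2: a corrected cost.* Let $\zeta\in\mathbb C^d$ with $|\zeta_\nu|\le1$. At each $\theta_\nu$, insert an additional time interval of length $1/d$ on which $u_\beta=\zeta_\nu$, $u_1=-\zeta_\nu$, and the other controls vanish. The horizon becomes $L=T+1$, and $\omega=0$ on the new intervals. Define

$$\mathcal J(\zeta)=\tfrac12\int_0^L\omega\,x^Tx\,dt,$$

without complex conjugation. The $\nu$th new interval multiplies the state by $\exp(\zeta_\nu(A_\beta-A_1)/d)$. Since $p$ is the gradient of the remaining cost with respect to the state,

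$$\frac{\partial\mathcal J}{\partial\zeta_\nu}(0)=\frac{\varphi(\theta_\nu)}d. \tag{6}$$

With $y$ and $\pi$ as in (5), put

$$\widetilde{\mathcal J}(\zeta)=\tfrac12\int_0^L\omega\,y^Ty\,dt+\int_0^L\pi^T(Ay-\dot y)\,dt.$$

Let $\Delta=x-y$. Then $\Delta(0)=0$ and $Ay-\dot y=\dot\Delta-A\Delta$. Integration by parts gives $\int\omega x^T\Delta=\int p^T(\dot\Delta-A\Delta)$. Therefore

$$\mathcal J-\widetilde{\mathcal J}=-\tfrac12\int_0^L\omega\,\Delta^T\Delta\,dt+\int_0^L(p-\pi)^T(\dot\Delta-A\Delta)\,dt.$$

By (5), this is at most $C^rm^{-r^2}$ in modulus on the unit polydisc. The function $\mathcal J$ is entire and $\widetilde{\mathcal J}$ is a polynomial. Cauchy's estimate gives the same bound for each first partial derivative of their difference at $0$.

*Step 3: differentiation.* The polynomial $\widetilde{\mathcal J}$ is computed by a program without branching. It consists of $O(rm^r)$ products, inner products, and linear combinations with known polynomial coefficients. Reverse-mode differentiation at $\zeta=0$ gives all $d$ partial derivatives. Each original product causes one further product with its transpose, and the other instructions cause none. Eq. (6) and $d\le C^r$ complete the proof. ■

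Taking $r=\sqrt{\log_m(1/\epsilon)}+O(1)$ proves the upper bound for Task 1.

## IV. An Algorithm Without Transposes

Here the costate appears only in the error analysis. The algorithm compresses the space of words one degree at a time, as in noncommutative branching programs [15] and tensor trains [16]. The retained subspace is a sparse product in the sense of Smolyak [17].

**Proposition 4.1.** For even $r\to\infty$, all functions $\psi_\beta$ can be computed uniformly to within $m^{-r^2/3+o(r^2)}$ with $r^{O(1)}m^r$ products, none of them transposed.

*Proof.* Fix $\beta$. Put $D=\lceil r^2/\sqrt{\ln r}\rceil$, and work in the algebra $\mathcal W$ of series truncated after degree $D$. Write $f\lesssim g$ for $f\le C^Dg$. We have $D=o(r^2)$ and, for large $r$, both $D\ge r$ and $1/(D-1)!\le m^{-r^2}$. Multiplication in $\mathcal W$ has norm $\lesssim1$.

*Step 1: the algorithm.* Let $U=\bigoplus_\ell U_\ell$, with $U_\ell\subset W_\ell$, be a subspace to be chosen from the schedule. Let $\Pi$ be the orthogonal projection onto $U$. Define a linear map $X:\mathcal W\to\mathbb R^n$ by

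$$X1=x_0,\qquad X(Pe_\alpha)=A_\alpha X\Pi P\qquad(P\in W_\ell,\ \ell<D).$$

At most $m\dim U$ products determine $X$. Its norm on $W_\ell$ is at most $m^{\ell/2}$, so $\|X\|\lesssim1$.

For $\tau<T$ and $t\ge\tau$, put

$$Y(t)=S(\tau)e_\beta S(\tau,t)=Z(\tau)S(t),\qquad Z(\tau):=S(\tau)e_\beta S(\tau)^{-1}.$$

The algorithm returns $\int_\tau^T(XS)^T(XY)\,dt$ as its estimate of $\psi_\beta(\tau)$. At $\tau=T$ it returns the exact value $0$.

The true value is $\int_\tau^Tx^T\xi\,dt$, where $\dot\xi=A\xi$ and $\xi(\tau)=A_\beta x(\tau)$. For $P=S$ and $P=Y$,

$$\frac d{dt}XP=AXP-AX(I-\Pi)P-AX\Pi P_D,$$

and the last term is $\lesssim m^{-r^2}$. We will ensure that

$$\|(I-\Pi)S\|_\infty\lesssim m^{-r^2/2}. \tag{7}$$

Then $\|x-XS\|_\infty$ and $\|\xi(\tau)-XY(\tau)\|$ are $\lesssim m^{-r^2/2}$. Integrating by parts against $p$ shows that, up to a term $\lesssim m^{-r^2/2}$, the error of the algorithm is

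$$\int_\tau^Tg(t)^TX(I-\Pi)Y(t)\,dt,\qquad g(t):=A(t)^Tp(t). \tag{8}$$

*Step 2: three decompositions.* A *cell of generation $a$* is one of the $m^a$ equal subintervals of $[0,T]$. For $0\le a\le r/2$, put $\kappa_a(i)=m^{-ai-i^2/2}$. For $i\le r+1$, changing $a$ or $i$ by one changes $\kappa_a(i)$ by a factor $\lesssim1$.

First, apply Lemma 3.1 to $S$ on $[0,T]$ with orders $0,\dots,r$, and take successive differences. Including the final remainder, we get

$$S=\sum_{i=0}^{r+1}\widehat S^i,\qquad\|\widehat S^i\|_\infty\lesssim\kappa_0(i).$$

For $i\le r$, the values of $\widehat S^i$ lie in a known space $V_i$ of dimension at most $r^{O(1)}m^i$.

Second, let $Q$ be a cell of generation $a\in\{1,\dots,r/2\}$. The tensor $S\otimes S^{-1}$ solves a switched linear system with matrices of norm at most $2$, and $Z$ is its image under a linear map of norm $\lesssim1$. The same construction on the parent cell of $Q$ gives

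$$Z=\sum_{i=0}^{r+1}Z^i,\qquad\|Z^i\|_\infty\lesssim\kappa_a(i).$$

For $i\le r$, the values of $Z^i$ lie in a known space $V'_{Q,i}$ of dimension at most $r^{O(1)}m^i$.

Third, let $F_j\subset L^2(Q)$ be spanned by the functions $u_\alpha c_\nu$, where $c_\nu$ comes from Lemma 3.1 on $Q$ with order at most $j$. The spaces $F_0\subset\dots\subset F_r$ split $L^2(Q)$ into $r+2$ orthogonal layers. Decompose $S$ and $g$ componentwise along these layers. The lemma, applied to $S$ and to $(x,p)$, gives

$$S=\sum_{j=0}^{r+1}S^j,\qquad g=\sum_{j=0}^{r+1}g^j,\qquad \|S^j\|_{L^2(Q)},\ \|g^j\|_{L^2(Q)}\lesssim\kappa_a(j).$$

For $j\le r$, the values of $S^j$ lie in a known space $V''_{Q,j}$ of dimension at most $r^{O(1)}m^j$.

Let $U$ be spanned by the homogeneous components of the following spaces:

- $V_i$ and $V_ie_\beta W_j$, for $i+j\le r$;
- $V'_{Q,i}V''_{Q,j}$, for each cell $Q$ of generation $a\in\{1,\dots,r/2\}$ and $i+j\le r-a$.

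Then $\dim U\le r^{O(1)}m^r$, and (7) holds.

*Step 3: estimation of (8).* The interval $[\tau,T]$ consists of an initial piece of length at most $Tm^{-r/2}$ and at most $m-1$ cells of each generation $1,\dots,r/2$. The parent of each of these cells contains $\tau$.

On the initial piece, expand $Y(t)=\sum_{i,j}\widehat S^i(\tau)e_\beta S_j(\tau,t)$. The terms with $i+j\le r$ lie in $U$. Each other term is

$$\lesssim m^{-i^2/2-rj/2}\le m^{-3r^2/8}.$$

On a cell $Q$ of generation $a$, orthogonality of the layers turns the integral into

$$\sum_{i,j}\int_Q(g^j)^TX(I-\Pi)\big(Z^i(\tau)S^j\big)\,dt.$$

The terms with $i+j\le r-a$ vanish. Each other term is $\lesssim\kappa_a(i)\kappa_a(j)^2$. Since $s^2/2+t^2\ge(s+t)^2/3$ and $a\le r/2$,

$$-\log_m\big(\kappa_a(i)\kappa_a(j)^2\big)=\frac{(a+i)^2}2+(a+j)^2-\frac{3a^2}2\ \ge\ \frac{r^2}3+\frac{a(4r-7a)}6\ \ge\ \frac{r^2}3.$$

There are only polynomially many terms, so (8) is $\lesssim m^{-r^2/3}$. ■

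Taking $r=(1+o(1))\sqrt{3\log_m(1/\epsilon)}$ proves the upper bound for Task 3.

## V. A Schedule That Separates Words

We now construct a schedule along which the $m^r$ iterated integrals of degree $r$ are quantitatively independent. The construction repeats the following substitution.

**Lemma 5.1.** Fix $s\ge1$, and put $d=1+m+\dots+m^s$ and $B=3sd$. There is a constant $\Gamma(s)$, depending only on $s$ and $m$, with the following property. For every schedule $\mathcal P$ of length $1$, there is a schedule of length $B$ such that:

(i) it is a concatenation of copies of $\mathcal P$ and arcs of length at least $1$;

(ii) copies of $\mathcal P$ start at certain times $t_1<\dots<t_d$;

(iii) modulo terms of degree greater than $s$, every word of length at most $s$ equals a combination $\sum_i\gamma_iS(t_i)$ with $\sum_i|\gamma_i|\le\Gamma(s)$.

*Proof.* Let $P$ be the signature of $\mathcal P$. List the words of length at most $s$ as $w_1,\dots,w_d$, in order of nondecreasing length. Put $t_1=0$ and $\Delta_i=\det(S(t_j)[w_k])_{j,k\le i}$, so that $\Delta_1=1$.

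Suppose the schedule has been built up to $t_{i-1}$. Then $\Delta_i$ is a linear functional $\lambda$ of the next signature $S(t_i)$. It satisfies $\lambda(w_i)=\Delta_{i-1}$ and vanishes on all longer words.

Write $w_i=e_{\alpha_1}\cdots e_{\alpha_\ell}$. For $k=1,\dots,\ell$, append $\mathcal P$ followed by an arc of mode $\alpha_k$ and duration $c_k\in\{1,2\}$. The alternating sum of the final signatures over the $2^\ell$ choices is

$$S(t_{i-1})\prod_{k=1}^\ell P\big(\exp(2e_{\alpha_k})-\exp(e_{\alpha_k})\big)=w_i+\text{terms of higher degree}.$$

Some choice therefore has $|\Delta_i|\ge2^{-s}|\Delta_{i-1}|$. Make that choice and call its final time $t_i$.

We have $t_d\le3s(d-1)$. Append one more copy of $\mathcal P$, and fill the remaining time up to $B$ with mode 1. The final determinant is at least $2^{-sd}$ in modulus, and its entries are at most $B^s$. Cramer's rule gives (iii), uniformly in $\mathcal P$. ■

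**Proposition 5.1.** For every $r$ there are a schedule on $[0,1]$, a number $h\ge m^{-r-o(r)}$, and nonoverlapping intervals $[\theta_\nu,\theta_\nu+2h]$ with the following properties. Every arc has length at least $h$. On each of these intervals, mode 1 is active in the first half and mode 2 in the second. For every word $w$ of length $r$ there are numbers $\gamma_{w,\nu}$ such that, for all $t\in[0,2h]$,

$$\sum_\nu\gamma_{w,\nu}S(\theta_\nu+t)=w+\text{terms of higher degree},\qquad\sum_\nu|\gamma_{w,\nu}|\le m^{r^2/2+o(r^2)}. \tag{9}$$

*Proof.* Let $\mathcal P_0$ use modes 1 and 2 for time $1/2$ each. Obtain $\mathcal P_k$ by applying Lemma 5.1 to $\mathcal P_{k-1}$ and compressing time by the factor $B$.

We claim that, modulo higher degrees, every word $w$ of length at most $ks$ is a combination of signatures at starting points of the compressed copies of $\mathcal P_0$ in $\mathcal P_k$. Moreover, the absolute coefficients sum to at most

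$$\Gamma(s)^kB^{sk(k+1)/2}. \tag{10}$$

This is clear for $k=0$. For the induction step, write $w=w'w''$ with $|w'|\le s$ and $|w''|\le(k-1)s$. Multiply the combination for $w'$ from Lemma 5.1 by the combination for $w''$ in $\mathcal P_{k-1}$. Since $S(t_i+\theta)=S(t_i)S(t_i,t_i+\theta)$, the result is a combination of the required kind before compression. Compression costs a factor $B^{|w|}\le B^{ks}$, which proves the claim.

Take $k=\lceil r/s\rceil$ and $h=B^{-k}/2$. The base-$m$ logarithm of (10) is $r^2(\log_mB)/(2s)+O_s(r)$, and $(\log_mB)/s\to1$. Letting $s$ tend to infinity slowly enough with $r$ gives the bound on $h$ and proves (9) for $t=0$. For other $t$, multiply on the right by $S(\theta_\nu,\theta_\nu+t)$, which is independent of $\nu$ and has constant term $1$. ■

We call this the *separating schedule of order $r$*. It has at most $m^{r+o(r)}$ switching times.

**Corollary 5.1.** Along this schedule, uniformly over unit vectors $\xi\in W_r$,

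$$\max_i|\xi^TS_r(\tau_i)|\ge m^{-r^2/2-o(r^2)},\qquad\int_0^1(\xi^TS_r(t))^2dt\ge m^{-r^2-o(r^2)}. \tag{11}$$

*Proof.* Choose $w$ with $|\xi[w]|\ge m^{-r/2}$. By (9), $\max_\nu|\xi^TS_r(\theta_\nu+t)|\ge m^{-r^2/2-o(r^2)}$ for every $t\in[0,2h]$. Taking $t=h$ gives the first inequality. Squaring and integrating over $t$ gives the second. ■

Rescaling the horizon to $T$ multiplies $S_r$ by $T^r$, so it preserves (11).

## VI. Lower Bounds

We hide a matrix $H$ inside the modes and use a standard Gaussian argument from information-based complexity [18].

Consider systems indexed by $H$ in a linear space $\mathcal H$ of matrices with the Frobenius norm. Suppose that they satisfy Assumption 2.1 when $\|H\|_F\le1$. Suppose also that the answer to each product is determined by the value of a linear map of $H$, which we reveal to the algorithm. Call $K\in\mathcal H$ *invisible* if all the revealed maps vanish at $K$.

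**Lemma 6.1.** Suppose that for every sequence of $k$ products there are an invisible $K$ with $\|K\|_F=1$ and a function $F:\mathcal H\to\mathbb R$ such that:

(i) for every $H$, the function $t\mapsto F(H+tK)$ is a polynomial of degree one or two whose leading coefficient is at least $\delta$ in modulus;

(ii) when $\|H\|_F\le1$, a correct output determines $F(H)$ to within $\epsilon'$.

If $\epsilon'\le\delta/(800\dim\mathcal H)$, then $k$ products do not suffice.

*Proof.* Let $H$ be a standard Gaussian element of $\mathcal H$ divided by $10\sqrt{\dim\mathcal H}$. Then $\|H\|_F\le1$ with probability at least $0.99$. A valid algorithm, stopped after at most $k$ products, would thus estimate $F(H)$ to within $\epsilon'$ with probability at least $0.66$.

Fix its random choices. By induction on the products, the component of $H$ in the invisible subspace remains centered Gaussian, with unchanged variance in each direction, conditionally on the revealed values. Condition also on the component orthogonal to $K$. The estimation error is then a polynomial of degree one or two in a standard normal variable. Its leading coefficient is at least $\delta/(100\dim\mathcal H)\ge8\epsilon'$ in modulus.

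Such a polynomial lies in $[-\epsilon',\epsilon']$ on a set of length at most $1$. This set has probability at most $1/\sqrt{2\pi}<0.4$, a contradiction. ■

**Proposition 6.1.** On the separating schedule of order $r$, rescaled to $[0,T]$, at least $m^r-1$ products are needed in the worst case for Task 1 at an accuracy $m^{-r^2-o(r^2)}$. The same holds for Task 2 at an accuracy $m^{-r^2/2-o(r^2)}$.

*Proof.* The state space is $W_0\oplus\dots\oplus W_r$, the initial state is the empty word, and $\mathcal H$ consists of all linear maps $W_r\to W_r$. Define

$$A_\alpha P=\begin{cases}Pe_\alpha,&P\in W_\ell,\ \ell\le r-2,\\ H(Pe_\alpha),&P\in W_{r-1},\\0,&P\in W_r.\end{cases}$$

Then $\|A_\alpha\|\le1$ when $\|H\|_F\le1$, and $x=(S_0,\dots,S_{r-1},HS_r)$.

Each product is determined by one vector $Hv$ or $H^Tv'$. After $m^r-2$ products, choose a unit vector $\xi$ orthogonal to $S_r(T)$ and to all the vectors $v$. Choose a unit vector $\eta$ orthogonal to all the vectors $v'$. Then $K=\eta\xi^T$ is invisible.

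For Task 2, take $F(H)=\eta^THS_r(\tau_i)$, where $i$ attains the maximum in (11). Its slope along $K$ is at least $m^{-r^2/2-o(r^2)}$ in modulus. Apply Lemma 6.1 with $\epsilon'=\epsilon$.

For Task 1, take $F(H)=\sum_i\tau_i\,\partial J/\partial\tau_i$. The part of $J$ that depends on $H$ is $\frac12\int_0^T\|HS_r\|^2dt$, which is homogeneous of degree $2r+1$ in $(\tau_1,\dots,\tau_N,T)$. Euler's identity gives

$$F(H)=F(0)+\frac{2r+1}2\int_0^T\|HS_r(t)\|^2dt-\frac T2\|HS_r(T)\|^2.$$

Since $KS_r(T)=0$, (11) shows that the quadratic coefficient along $K$ is at least $m^{-r^2-o(r^2)}$. Apply Lemma 6.1 with $\epsilon'=NT\epsilon$. Both $N$ and $\dim\mathcal H$ are $m^{O(r)}$, so they are absorbed in the error term. ■

For Task 3 we concatenate two separating schedules.

**Lemma 6.2.** Let $r=3j+1$, with $j\to\infty$. There are a schedule on $[0,T]$ with at most $m^{2j+o(j)}$ switching times and an integer $n_*\ge m^{3j-o(j)}$ with the following property. Put $M=\int_0^TS_j(t)S_r(t)^Tdt$. For every subspace $U\subset W_r$ of dimension less than $n_*$, some row of some matrix $\partial M/\partial\tau_i$ has distance at least $m^{-3j^2-o(j^2)}$ from $U$.

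*Proof.* Run the separating schedule of order $2j$, stretched to length $\lambda\in[1,2]$. Follow it by the separating schedule of order $j$, whose own signature we denote by $S'$. We work with the horizon $1+\lambda$. Rescaling to $T$ at the end multiplies each $\partial M/\partial\tau_i$ by a factor of at least $C^{-j}$.

*Step 1: differences of rows.* Put $b=e_1-e_2$. At a switch $\tau$ from mode 1 to mode 2, we have $\partial S(t)/\partial\tau=Z(\tau)S(t)$ for $t>\tau$, where now

$$Z(\tau)=S(\tau)bS(\tau)^{-1}=\sum_vS(\tau)[v]\,\mathrm{ad}_vb.$$

Here $\mathrm{ad}_vb=[v_1,[v_2,\dots,[v_\ell,b]\dots]]$ for a word $v=v_1\cdots v_\ell$. The row of $\partial M/\partial\tau$ indexed by a word $w$ of length $j$ is

$$R(\tau,w)=\int_\tau^{1+\lambda}\Big(S(t)[w]\,\big(Z(\tau)S(t)\big)_r+\big(Z(\tau)S(t)\big)[w]\,S_r(t)\Big)dt. \tag{12}$$

Let $t_\nu=\lambda(\theta_\nu+h)$ be the marked switches of the first part. For a word $v$ of length $2j$, define

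$$R_{v,w}(\lambda)=\lambda^{-2j}\sum_\nu\gamma_{v,\nu}R(t_\nu,w).$$

By (9), the series $\sum_\nu\gamma_{v,\nu}Z(t_\nu)$ begins with $\lambda^{2j}\mathrm{ad}_vb$. Its component of degree $\ell+1$ is proportional to $\lambda^\ell$.

The part of (12) over $[t_\nu,\lambda]$ is proportional to $\lambda^{4j+1}$, by homogeneity. On the remaining interval, $S(\lambda+t)=S(\lambda)S'(t)$ with $S(\lambda)=1+O(\lambda)$. There the second term of (12) cancels in the sum over $\nu$, because $j<2j+1$. Consequently $R_{v,w}$ is a polynomial in $\lambda$ of degree at most $2j+1$, and

$$R_{v,w}(0)=(\mathrm{ad}_vb)\int_0^1S'(t)[w]\,S'_j(t)\,dt.$$

Thus the matrix $\mathcal R(\lambda)$ with rows $R_{v,w}(\lambda)$ satisfies $\mathcal R(0)=\mathcal L\otimes G$. Here $\mathcal L$ is the integer matrix with rows $\mathrm{ad}_vb$, and $G=\int_0^1S'_j(S'_j)^Tdt$. By (11), every eigenvalue of $G$ is at least $m^{-j^2-o(j^2)}$.

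*Step 2: the rank of $\mathcal L$.* Its rows span the degree-$(2j+1)$ part of the ideal generated by $b$ in the free Lie algebra. The quotient by this ideal is free on $m-1$ generators. By Witt's formula [19], the degree-$\ell$ part of the free Lie algebra on $q$ generators has dimension $\ell^{-1}\sum_{d\mid\ell}\mu(d)q^{\ell/d}$, where $\mu$ is the Möbius function. Hence

$$n_0:=\operatorname{rank}\mathcal L=(1+o(1))\frac{m^{2j+1}}{2j+1}.$$

Choose a nonsingular submatrix of $\mathcal L$ of order $n_0$. Its determinant is at least $1$ in modulus. The corresponding submatrix $\mathcal B(\lambda)$ of $\mathcal R(\lambda)$ has order $n_1=n_0m^j$ and satisfies

$$|\det\mathcal B(0)|\ge\big(m^{-j^2-o(j^2)}\big)^{n_1}. \tag{13}$$

*Step 3: the choice of $\lambda$.* By Chebyshev's extremal inequality, a real polynomial $f$ of degree at most $d$ satisfies $|f(0)|\le6^d\max_{[1,2]}|f|$. The degree of $\det\mathcal B$ is at most $(2j+1)n_1$. Therefore (13) also holds, with a different $o(j^2)$ term, at some $\lambda\in[1,2]$. Fix this $\lambda$.

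The rows (12) have norm at most $C$, so (9) gives $\|\mathcal B(\lambda)\|\le m^{3j^2}$ for large $j$. Put $n_*=\lceil n_1/j\rceil$, and let $\sigma$ be the $n_*$th largest singular value of $\mathcal B(\lambda)$. Then

$$|\det\mathcal B(\lambda)|\le m^{3j^2(n_*-1)}\sigma^{\,n_1-n_*+1},$$

and hence $\sigma\ge m^{-j^2-o(j^2)}$.

If $\dim U<n_*$, then $\mathcal R(\lambda)$ is at distance at least $\sigma$ from every matrix with rows in $U$. One of its $m^{3j}$ rows is therefore at distance at least $m^{-3j/2}\sigma$ from $U$. That row is a combination of rows (12) whose absolute coefficients sum to at most $m^{2j^2+o(j^2)}$. The assertion follows. ■

**Proposition 6.2.** On the schedule of Lemma 6.2, Task 3 needs at least $m^{3j-o(j)}$ products in the worst case, at an accuracy $m^{-3j^2-o(j^2)}$.

*Proof.* Apply Lemma 3.1, with order $\lceil5j/2\rceil$, to the signature truncated after degree $r$. This gives a subspace $U_0\subset W_r$ with

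$$\dim U_0\le Cjm^{5j/2},\qquad\sup_t\operatorname{dist}(S_r(t),U_0)\le C^jm^{-25j^2/8}.$$

Let $\mathcal H$ consist of the linear maps $H:W_r\to W_j$ that vanish on $U_0$.

The state space is $W_0\oplus\dots\oplus W_{r-1}$ together with an extra copy of $W_j$, called the output. The initial state is the empty word. Let $3A_\alpha$ be the sum of the following maps, each extended by zero:

- $P\mapsto Pe_\alpha$ from $W_\ell$ to $W_{\ell+1}$, for $\ell\le r-2$;
- $P\mapsto Pe_\alpha$ from $W_{j-1}$ to the output;
- $P\mapsto H(Pe_\alpha)$ from $W_{r-1}$ to the output.

Then $\|A_\alpha\|\le1$ when $\|H\|_F\le1$. The output is $3^{-j}S_j+3^{-r}HS_r$, and the other components do not depend on $H$. Thus

$$\frac{\partial J}{\partial\tau_i}=\frac{\partial J}{\partial\tau_i}\bigg|_{H=0}+3^{-r-j}\Big\langle H,\frac{\partial M}{\partial\tau_i}\Big\rangle_F+3^{-2r}\int_0^T(HS_r)^TH\frac{\partial S_r}{\partial\tau_i}\,dt.$$

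For $\|H\|_F\le1$ the last term is at most $C^jm^{-25j^2/8}$ in modulus. A correct output therefore determines the middle term to within $\epsilon'=\epsilon+C^jm^{-25j^2/8}$.

Each permitted product is determined by one vector $Hv$. Suppose that $k<n_*-\dim U_0$ products are made, and let $U$ be spanned by $U_0$ and these vectors $v$. Choose $i$ and a row $w$ by Lemma 6.2. Let $\xi$ be the unit vector along the component of that row orthogonal to $U$.

Then $K=w\xi^T$ belongs to $\mathcal H$ and is invisible. The middle term above has slope at least $m^{-3j^2-o(j^2)}$ along $K$. Since $25/8>3$, Lemma 6.1 applies at an accuracy $\epsilon=m^{-3j^2-o(j^2)}$. Finally, $n_*-\dim U_0\ge m^{3j-o(j)}$. ■

*Proof of Theorem 2.1.* Sections III and IV give the upper bounds. Fix $\eta\in(0,1)$. For $c=1,2$, apply Proposition 6.1 with $r=\lfloor(1-\eta)\sqrt{c\log_m(1/\epsilon)}\rfloor$. For $c=3$, apply Proposition 6.2 with $j=\lfloor(1-\eta)\sqrt{\log_m(1/\epsilon)/3}\rfloor$. For small $\epsilon$, the requested accuracy is finer than the one in the proposition. Hence

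$$\log_mk_c(\epsilon)\ge(1-\eta-o(1))\sqrt{c\log_m(1/\epsilon)}.$$

Now let $\eta\to0$. ■

*Proof of Corollary 2.1.* Integrate the state and costate with a Taylor polynomial of degree $O(\ln(N/\epsilon))$ on each arc. This gives the upper bound. For the lower bounds, take $r=(1-o(1))\log_mN$ in Proposition 6.1 and $j=(\frac12-o(1))\log_mN$ in Proposition 6.2, so that the schedules have at most $N$ switching times. For large $N$, the accuracy $\epsilon=m^{-2(\log_mN)^2}$ is fine enough in both cases. ■

## VII. Conclusions

For bounded linear modes, a fixed horizon and the energy cost, the worst-case number of products needed for one switching-time gradient is given by (2) with $c=1$. Computing the states and costates of [1] to the same accuracy raises this number to the power $\sqrt2$. Giving up transposed products raises it to the power $\sqrt3$.

These statements concern products in exact arithmetic. The hard instances have dimensions and numbers of switches that grow as $\epsilon$ decreases. We have not bounded the auxiliary arithmetic of the algorithms or studied their numerical stability. Whether analogous separations hold, with matching upper bounds, for smooth nonlinear modes remains open.
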